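# How Many Storage Slots Does Optimal Offloading Take in Multi-cell Edge Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service placement algorithms for mobile edge computing often obtain their guarantees by exceeding the capacities of the base stations (BSs). We ask how much storage a polynomial-time algorithm needs before its cloud load is comparable with the optimum for the original capacities. We consider unit-sized services and requests, BSs with $R$ storage slots, and arbitrary coverage with at most $d\ge2$ BSs per user. Load capacities may grow by a factor $1+\varepsilon$, rounded up. For identical BSs, $\max\{dR,\ d(R-1)+\lceil 2/\varepsilon\rceil\}$ slots suffice to match the optimum, whereas $dR-2$ slots permit no finite approximation ratio unless P = NP. For BSs with arbitrary load capacities, the optimum can be matched with $L^*=\lceil R\max\{d,(d-1)(1+1/\varepsilon)\}\rceil$ slots, and $L^*-2$ slots permit no finite ratio unless P = NP. For the one value in between, we find the best ratio in closed form, with a lower bound that assumes the Unique Games Conjecture. The algorithm for identical BSs extends, with additive losses, to arbitrary storage, computation and bandwidth requirements.

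## I. Introduction

### A. Motivation

In a mobile edge computing system, a BS can serve a nearby user only if it stores the requested service and has computation and bandwidth to spare. All other requests go to a distant cloud. Poularakis, Llorca, Tulino, Taylor and Tassiulas [1] formalized the minimization of this cloud load as the *joint service placement and request routing* (JSPRR) problem.

Their randomized rounding algorithm is bi-criteria. In typical settings, its stated factors are about 4 for each capacity and about 3 for the cloud load. The analysis assumes that each user's fractional cloud share is at least the probability that no nearby BS stores its service [1, Lemma 1]. This assumption can fail in the most favorable situation, when the edge could serve everyone. The excess capacity needed in the worst case is thus left undetermined.

Other approximation results do not settle the matter. Those for caching [2], [3] and service placement [4], [5] bound the demand that is *served*, which gives no multiplicative bound on the demand that is left over. Those for data placement [6], [7] require metric access costs.

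This leaves three questions:

- *How many storage slots does an efficient algorithm need to match the optimal cloud load?*
- *How quickly does the guarantee deteriorate when slots are taken away?*
- *Does it help if the BSs are identical, as in the evaluation of [1]?*

### B. Methodology and Contributions

We study these questions for unit-sized requirements, in terms of the number $d$ of BSs that may cover one user.

1. We find the exact number of slots below which no finite ratio is possible unless P = NP. The proof rests on two lemmas about set families.
2. We give a deterministic algorithm that has a finite ratio at this threshold and matches the optimum with one more slot. Its ratio at the threshold is best possible under the Unique Games Conjecture (UGC).
3. We show that identical BSs behave differently. Limiting the overload to $\varepsilon$ costs at most about $2/\varepsilon$ slots on top of $dR$. With unequal load capacities, about $(d-1)R/\varepsilon$ slots are needed.
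4. We extend the second algorithm to the multidimensional requirements of [1].

The closest earlier results concern vertex cover in hypergraphs of rank $d$. For hard capacities relaxed by a factor $\beta\ge 2$, Kao, Tu and Lee [8] give the cost ratio $(d-1)\beta/(\beta-1)$, an expression that reappears in $L^*$. Khot and Regev [9] show that the factor $d$ is optimal without capacities, under the UGC. These results concern a single global cost. Here, services compete for the slots of each BS, the thresholds are exact integers, and the objective is the unserved demand.

Our NP-hardness proof follows the strategy of finding small decisive sets of coordinates, developed for promise satisfiability in [10], [11], and uses a decoding step from [12]. The UGC reduction follows the scheme of [13], [14]. The second algorithm uses iterative relaxation in the manner of [15], [16].

Section II defines the problem. Sections III and IV give the lower bounds and the matching algorithm. Section V treats identical BSs and general requirements, Section VI gives numerical values, and Section VII concludes.

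## II. Model and Problem Definition

There are $N$ BSs, $S$ services and $U$ users. User $u$ requests service $s_u$ and is covered by an arbitrary set $\mathcal N_u$ of at most $d$ BSs. Until Section V-B, all requirements are unit-sized. Each BS then stores at most $R$ services, and the computation and bandwidth limits of BS $n$ merge into one integer *load capacity* $C_n$. We call the BSs *identical* if all $C_n$ are equal.

The binary variable $x_{ns}$ places service $s$ at BS $n$. The binary variable $y_{nu}$ routes user $u$ to $n\in\mathcal N_u\cup\{l\}$, where $l$ is the cloud. For all users $u$ and BSs $n$, we require

$$\sum_{n\in\mathcal N_u\cup\{l\}}y_{nu}=1,\qquad y_{nu}\le x_{ns_u},\qquad \sum_s x_{ns}\le R,\qquad \sum_u y_{nu}\le C_n. \tag{1}$$

Let OPT be the minimum of the cloud load $\sum_u y_{lu}$. We fix integers $d\ge2$ and $L\ge R\ge1$, and a rational $\beta=1+\varepsilon>1$.

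**Definition 1.** An *$(L,\beta)$-solution* satisfies (1) with $R$ replaced by $L$ and $C_n$ by $\lceil\beta C_n\rceil$. An algorithm has *ratio* $\gamma$ if it always returns an $(L,\beta)$-solution with cloud load at most $\gamma\cdot\mathrm{OPT}$.

A *finite* ratio may depend on the instance. It only requires zero cloud load whenever $\mathrm{OPT}=0$.

Our results are expressed through

$$\theta=\min\Big\{\frac1d,\ \frac{1-1/\beta}{d-1}\Big\},\qquad L^*=\Big\lceil \frac R\theta\Big\rceil,\qquad q=\max\{0,\ R-\theta L\}. \tag{2}$$

If $L\ge L^*$, then $q=0$. If $L=L^*-1$, then $0<q\le\theta$, and $dq=1$ exactly when $\beta\ge d$. Table I summarizes Theorems 1–3.

**Table I. Best polynomial-time ratio for arbitrary load capacities.**

| Slots | Best ratio | Lower bound assumes |
|---|---|---|
| $L\ge L^*$ | $1$ | – |
| $L=L^*-1$, $\beta<d$ | $1/(1-dq)$ | UGC and P ≠ NP |
| $L=L^*-1$, $\beta\ge d$ | finite, but not constant | UGC and P ≠ NP |
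| $L\le L^*-2$ | no finite ratio | P ≠ NP |

## III. Complexity Analysis

Both reductions use *gadgets*. A gadget for service $s$ is a set of users requesting $s$, attached to a list of $a$ BSs called its *ports*. Ports may coincide. They have load capacity $U$, so they are never congested. The *pattern* of a gadget is the vector in $\{0,1\}^a$ that records which ports store $s$.

- The **plain gadget** is one user covered by $d$ ports. It *accepts* every nonzero pattern.
- The **$(k,g)$-hub gadget**, for integers with $1-1/\beta<g/k<1$, has $k$ groups of $d-1$ ports. It also has a private BS, the hub, with load capacity $M(k-g)$. For each group, $M$ users are covered by that group and by the hub. The constant $M$ is chosen so that $\lceil\beta M(k-g)\rceil<Mk$. The gadget *accepts* a pattern if at least $g$ groups contain a 1.

If the pattern is accepted, all users of the gadget can be served within the original capacities. If the pattern is zero, an $(L,\beta)$-solution must send one of them to the cloud. Changing a 0 to a 1 preserves acceptance.

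Put $T=L+1$. A list of sets $D_1,\dots,D_a\subseteq[m]$ *fills* a gadget if the pattern $(\mathbf 1[i\in D_j])_{j\le a}$ is accepted for every $i\in[m]$.

**Definition 2.** An upward-closed family of subsets of $[m]$ is *admissible* for a collection of gadget types if:

- **(A1)** there is no list of $T$ members, repetitions allowed, in which every point appears at most $R$ times;
- **(A2)** every list that fills one of the gadgets contains a member.

By (A1), the empty set is not a member. We first show, in two cases, that an admissible family has a member whose size is bounded independently of $m$.

### A. Special case 1: Non-congestible BSs

**Lemma 1.** *Let $T\le dR-1$. Every family admissible for the plain gadget has a member of size at most $K=(d-1)R$.*

*Proof.* For $j=1,\dots,d-1$, let $D_j$ be a maximal non-member among the subsets of $[m]\setminus(D_1\cup\dots\cup D_{j-1})$. Let $B$ consist of the remaining points. By (A2), $B$ is a member.

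Suppose that $|B|\ge(d-1)R$. Choose distinct points $b_{jr}\in B$ for $j\le d-1$ and $r\le R$. By maximality, each $D_j\cup\{b_{jr}\}$ is a member. Together with $R-1$ copies of $B$, these are $dR-1\ge T$ members in which every point appears at most $R$ times. This contradicts (A1). ∎

### B. Special case 2: Congestible BSs

Now suppose that $T\ge dR$ and $(d-1)R/T>1-1/\beta$. Choose an integer $t$ so large that

$$k=tT,\qquad g=(t-1)(d-1)R$$

satisfy $g/k>1-1/\beta$.

**Lemma 2.** *Every family admissible for the plain gadget and this $(k,g)$-hub gadget has a member of size at most $K=tT$.*

*Proof.* Suppose not. Since $[m]$ is a member by (A2), we have $m>K$. We will fill the hub gadget with non-members.

*Claim.* Let $|W|\le K-T$. There are a set $Z$ disjoint from $W$, with $|Z|\le T$, and $T$ groups of $d-1$ non-members, such that every point outside $Z$ is covered by exactly $(d-1)R$ groups.

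To prove the claim, let $Y=[m]\setminus W$. Form a sequence by repeating a fixed ordering of $Y$ exactly $R$ times. For $j\le T$, put $W_j=W$ if $j\in\{d,2d,\dots,Rd\}$, and $W_j=\emptyset$ otherwise.

For $j=1,2,\dots$, cut from the front of the remaining sequence the shortest block whose points, together with $W_j$, form a member. Such a block is nonempty, because $W_j$ is not a member. The step cannot succeed $T$ times, as the resulting members would violate (A1). At the first failure, let the current block be the whole remainder, and let all later blocks be empty.

Let $Z$ consist of the last points of the successful blocks, and put

$$D_j=\big(\{\text{points of block }j\}\setminus Z\big)\cup W_j .$$

No $D_j$ is a member. For a successful block this follows from minimality, for the failed block from the failure, and for later blocks from $|W|\le K$.

The groups are the $T$ windows of $d-1$ cyclically consecutive sets among $D_1,\dots,D_T$. The blocks of a window form a contiguous stretch of the sequence, read cyclically. If this stretch had length at least $|Y|$, it would contain all of $Y$. The window and the non-member $W\cup Z$ would then fill the plain gadget, contrary to (A2). Hence the stretch repeats no point.

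Since $T\ge dR$, a window also contains at most one of the indices $d,2d,\dots,Rd$. The sets within a window are therefore pairwise disjoint. No block repeats a point, so every point outside $Z$ lies in exactly $R$ of the sets $D_j$. Each set belongs to $d-1$ windows, and the claim follows.

Apply the claim $t$ times, each time letting $W$ be the union of the earlier sets $Z$. These sets $Z$ are pairwise disjoint. Every point is therefore covered by at least $(t-1)(d-1)R=g$ of the $tT=k$ groups, contradicting (A2). ∎

### C. General case: No finite ratio

A Label Cover instance is a bipartite graph with a map $\pi_{vw}:[m]\to[m]$ on each edge $(v,w)$. A labeling $\sigma$ satisfies the edge if $\pi_{vw}(\sigma(v))=\sigma(w)$. For every $\eta>0$ there is an $m$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges ([17]; see [11, Theorem 4.1]).

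**Theorem 1.** *Let $L\le L^*-2$. It is NP-hard to distinguish instances with $\mathrm{OPT}=0$ from instances in which every $(L,\beta)$-solution has positive cloud load. If $L\le dR-2$, this holds even for identical BSs.*

*Proof.* The hypothesis gives $T\theta<R$. If $T\le dR-1$, we use only plain gadgets, so all BSs are identical, and Lemma 1 applies. Otherwise $\theta<R/T\le1/d$. Then $\theta=(1-1/\beta)/(d-1)$, and we use the gadgets of Lemma 2. Take $K$ from the relevant lemma, and take a Label Cover instance with $\eta<(LK)^{-2}$.

*Construction.* There are $a_{\max}L+1$ services, where $a_{\max}$ is the largest number of ports of a gadget in use. A *profile* $X$ assigns a set $X_s\subseteq[m]$ to each service, so that every label lies in at most $R$ of these sets.

Create a BS $(v,X)$ for each vertex $v$ and profile $X$. For each edge $(v,w)$ and each $X$, identify $(w,X)$ with $(v,\pi_{vw}^{-1}X)$, where preimages are taken service by service. For each $v$, each $s$ and each gadget type, attach a gadget for $s$ to every list $(v,X^1),\dots,(v,X^a)$ such that $X^1_s,\dots,X^a_s$ fills it. The instance has polynomial size.

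*Completeness.* Given a satisfying labeling $\sigma$, let $(v,X)$ store $\{s:\sigma(v)\in X_s\}$. This uses at most $R$ slots and respects the identifications. Every pattern is accepted, so $\mathrm{OPT}=0$.

*Soundness.* Suppose that some $(L,\beta)$-solution has zero cloud load. Say that $D$ *forces* $s$ at $v$ if every BS $(v,X)$ with $X_s\supseteq D$ stores $s$. Let $\mathcal F_v$ be the upward-closed family of sets that force at least $T$ services at $v$. We check that it is admissible.

If $D_1,\dots,D_T$ violated (A1), we could choose distinct services $s_j$ forced by $D_j$. Put $X_{s_j}=D_j$ and leave the other sets empty. The BS $(v,X)$ would then store $T>L$ services.

If non-members $D_1,\dots,D_a$ filled a gadget, they would force at most $aL$ services in total. Some service $s$ is forced by none of them. For each $j$, there is thus a BS $(v,X^j)$ with $X^j_s\supseteq D_j$ that does not store $s$. These BSs are the ports of a gadget with zero pattern, which is impossible. Hence (A2) holds.

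Let $H_v$ be the union of a maximal collection of pairwise disjoint members of $\mathcal F_v$ of size at most $K$. The collection is nonempty by the lemma and has at most $L$ sets by (A1). So $|H_v|\le LK$.

Consider an edge $(v,w)$ and a set $D$ in the collection at $v$. By the identifications, $\pi_{vw}(D)$ forces at $w$ every service that $D$ forces at $v$. It is therefore a member of $\mathcal F_w$ of size at most $K$, and it meets $H_w$ by maximality. Choosing each $\sigma(v)$ independently and uniformly from $H_v$ satisfies each edge with probability at least $(LK)^{-2}>\eta$. ∎

The proof also works for $\beta=1$ and every $L$. In that case, each hub can be padded with private users until all load capacities are equal. Hence, unless P = NP, no fixed number of slots gives a finite ratio under exact load capacities, even for identical BSs.

### D. General case: The critical slot

The UGC concerns Label Cover instances on a bipartite graph $(V,V')$ in which all maps $\pi_{vw}$ are permutations. It states that, for every $\eta>0$ and a suitable $m$, it is NP-hard to distinguish instances in which a $1-\eta$ fraction of the edges can be satisfied from those in which at most an $\eta$ fraction can. The vertices of $V$ may be assumed to have equal degrees [9]. A proof of the conjecture was recently announced [18]. We keep it as an explicit hypothesis.

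For a function $f$ of a $p$-biased random subset of $[m]$, the *influence* of $i$ is the expected variance of $f$ given all coordinates other than $i$. We use the following special case of a theorem of Mossel.

**Proposition 1** ([14, Theorem 1.14 and Lemma 2.9]). *Let $\mu$ be a distribution on $\{0,1\}^a$ with upward-closed support and all marginals equal to $p\in(0,1)$. Form $D_1,\dots,D_a\subseteq[m]$ by drawing the pattern of each label independently from $\mu$. For every $\xi>0$ there are $\delta,\tau>0$, independent of $m$, such that $\mathbb E\prod_j f(D_j)\ge\delta$ for every $[0,1]$-valued $f$ with mean at least $\xi/2$ and all influences at most $\tau$.*

The correlation condition in [14] holds because an upward-closed support is connected through the all-ones pattern.

**Theorem 2.** *Assume the UGC, and let $L=L^*-1$. It is NP-hard to achieve any constant ratio $\gamma$ with $\gamma(1-dq)<1$. Moreover, with $L=dR-1$ and any $\beta$, every constant ratio is NP-hard to achieve, even for identical BSs.*

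*Proof.* The idea is to make $L$ services indispensable to the algorithm, while the optimum keeps some room for one more.

*Parameters.* Choose a rational $p\in(\theta,1)$ so close to $\theta$ that $q'=R-pL$ is positive and $\gamma(1-dq')<1$. Note that $dq'<1$. Choose $\xi>0$ with

$$\gamma(1-dq')<1-dL\xi. \tag{3}$$

We need a gadget and a distribution $\mu$ on its accepted patterns.

- If $\theta=1/d$, take the plain gadget and set one random port to 1.
- Otherwise, take a hub gadget with $g/k<(d-1)p$, choose $g$ random groups, and set one random port in each to 1.

In both cases the marginals are equal and smaller than $p$. Raise them to $p$ by turning zeros into ones independently. The resulting $\mu$ satisfies Proposition 1, which supplies $\delta$ and $\tau$. Fix a rational $\omega\in(0,\xi\delta/4]$, then a small rational $\zeta>0$, and finally a small $\eta<\xi\zeta\tau^2/16$.

Let $\nu$ be the distribution on $\{0,1\}^d$ that gives probability $q'$ to each unit vector and the rest to zero.

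*Construction.* The services are $0,1,\dots,L$. Since $q'+Lp=R$, there is a rational distribution on $R$-sets of services with marginal $q'$ for service 0 and $p$ for the others. A *random profile* $X$ draws such a set independently for each label $i$, and puts $i$ in $X_s$ for the services drawn. Create a BS $(w,X)$ for each $w\in V'$ and each profile.

For $s\ge1$, generate a gadget as follows.

1. Pick a uniform $v\in V$, and draw $D_1,\dots,D_a$ from $\mu$.
2. For each $j$ independently, pick a random neighbor $w_j$ of $v$. Obtain $\tilde D_j$ from $\pi_{vw_j}(D_j)$ by resampling each coordinate, with probability $\zeta$, from the $p$-biased distribution.
3. For each $j$ independently, draw a random profile $X^j$ conditioned on $X^j_s=\tilde D_j$. Attach a gadget for $s$ to the ports $(w_j,X^j)$.

For $s=0$, do the same with the plain gadget, the distribution $\nu$, and no resampling. Give each outcome a weight equal to its probability, multiplied by $\omega$ when $s=0$. These weights are realized by polynomially many copies of the gadgets, and we measure cloud load in the same units. Every port has the same marginal distribution, which we call that of a *random BS*.

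*Completeness.* Let $\sigma$ satisfy a $1-\eta$ fraction of the edges, and let $(w,X)$ store $\{s:\sigma(w)\in X_s\}$. Except with probability $O(\eta+\zeta)$, the pattern of a gadget is the one drawn for the label $\sigma(v)$. Thus

$$\mathrm{OPT}\le\omega(1-dq')+O(\eta+\zeta), \tag{4}$$

where the hidden constant depends only on $L$ and the gadgets.

*Soundness.* Suppose that at most an $\eta$ fraction of the edges can be satisfied. We show that every $(L,\beta)$-solution has cloud load at least $\omega(1-dL\xi)$.

First suppose that each $s\ge1$ is missing from a random BS with probability less than $\xi$. A BS that stores service 0 misses some other service. So a random BS stores service 0 with probability at most $L\xi$. A union bound over the $d$ ports of a gadget for service 0 gives the claimed load.

Otherwise, some $s\ge1$ is missing with probability at least $\xi$. For $w\in V'$, let $f_w(D)$ be the probability that $(w,X)$ misses $s$, where $X$ is a random profile conditioned on $X_s$ being a $\zeta$-resampled copy of $D$. Resampling multiplies the Fourier coefficients of degree $j$ by $(1-\zeta)^j$. The influences of $f_w$ therefore sum to at most $\max_j j(1-\zeta)^{2j}\le1/\zeta$.

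For $v\in V$, put $f_v(D)=\mathbb E_w f_w(\pi_{vw}(D))$, averaging over the neighbors of $v$. A random gadget for $s$ has zero pattern with probability $\mathbb E_v\mathbb E\prod_j f_v(D_j)$. At least a $\xi/2$ fraction of the functions $f_v$ have mean at least $\xi/2$.

Fewer than a $\xi/4$ fraction of them have a label $i$ of influence above $\tau$. Indeed, for such $v$ and $i$, convexity of influence shows that $\pi_{vw}(i)$ has influence at least $\tau/2$ on $f_w$ for at least a $\tau/2$ fraction of the neighbors $w$. Each $w$ has at most $2/(\zeta\tau)$ labels of this kind. Label $v$ by $i$, and label each $w$ by a random such label. If a $\xi/4$ fraction of $V$ could be labeled in this way, the expected fraction of satisfied edges would be at least $\xi\zeta\tau^2/16>\eta$.

Proposition 1 therefore applies to at least a $\xi/4$ fraction of $V$, and the cloud load is at least $\xi\delta/4\ge\omega$.

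By (3) and (4), an algorithm of ratio $\gamma$ distinguishes the two kinds of instances once $\zeta$ and $\eta$ are small enough.

For the last assertion, apply the construction with $\beta=d$, so that $L=dR-1$ and $dq=1$. Only plain gadgets occur and all load capacities equal $U$, so the value of $\beta$ is irrelevant. ∎

## IV. Approximation Algorithm

We now match these lower bounds. Let $L\ge L^*-1$, so that $q\le\theta$, and define

$$\varphi(z)=\begin{cases}0,& z\le q,\\ (z-q)/(\theta-q),& q<z\le\theta,\\ 1,& z>\theta.\end{cases}$$

This function is nondecreasing. On $[0,\theta]$ it is convex and satisfies $\theta\varphi(z)\le z$.

Let $(x,y)$ be an optimal solution of the linear relaxation of (1). Call a pair $(n,s)$ *heavy* if $x_{ns}>\theta$, and *light* otherwise. Let $h_u$ and $\lambda_u$ be the total shares that user $u$ sends to heavy and light pairs, and put $\rho_u=\max\{0,1-\beta h_u\}$.

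**Algorithm 1: Threshold Rounding**

1. Store all heavy pairs. For each user with $h_u>0$, multiply its heavy shares by $\min\{\beta,1/h_u\}$. This leaves a share $\rho_u$ unserved.
2. Each light pair $(n,s)$ with $\varphi(x_{ns})>0$ *offers* the share $\theta\rho_u\varphi(y_{nu})/\varphi(x_{ns})$ to each user $u$ that requests $s$ and is covered by $n$. Let $O_{ns}$ be its total offer, and let $G_n=\sum_s\varphi(x_{ns})O_{ns}$, summed over these pairs.
3. Fill the remaining slots of BS $n$ with the light services of largest $O_{ns}$. Scale their offers down so that they total exactly $G_n$.
4. Keep this placement, and route by an integral maximum flow with capacities $\lceil\beta C_n\rceil$.

**Lemma 3.** *Steps 1–3 can be carried out with $L$ slots. They produce a fractional routing with load at most $\beta C_n$ at every BS $n$.*

*Proof.* We first show that $\sum_s\varphi(x_{ns})\le L$. This is clear if at most $L$ services have $x_{ns}>q$. When $q=\theta$, that is the only possibility, since then $R=(L+1)\theta$. In the remaining case,

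$$\sum_s\varphi(x_{ns})\le\frac{R-(L+1)q}{\theta-q}\le L,$$

because $R\le\theta L+q$.

Hence the heavy services fit. The light values $\varphi(x_{ns})$ lie in $[0,1]$ and sum to at most the number of remaining slots. The largest offers therefore total at least $G_n$.

Each offer to $u$ is at most $\theta\rho_u$, and $d\theta\le1$, so no user receives a total share above 1. Finally, $G_n$ is the sum of $\theta\rho_u\varphi(y_{nu})\le y_{nu}$ over the users whose pair at $n$ is light. The heavy load grows by a factor of at most $\beta$, and the light load does not grow. ∎

**Lemma 4.** *If $dq<1$, this fractional routing has cloud load at most $\sum_u y_{lu}/(1-dq)$.*

*Proof.* The cloud load is

$$\sum_u\rho_u-\sum_nG_n=\sum_u\rho_u\Big(1-\theta\sum_{n:\,(n,s_u)\text{ light}}\varphi(y_{nu})\Big). \tag{5}$$

Fix $u$ and put $z=\lambda_u/d\in[0,\theta]$. Pad the inner sum with zeros to $d$ terms. By convexity, the bracket is at most $1-d\theta\varphi(z)$. Moreover,

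$$1-d\theta\varphi(z)\le\frac{1-dz}{1-dq}.$$

For $z\le q$ this is immediate. If $q<\theta$, both sides are affine on $[q,\theta]$ and the inequality holds at both endpoints.

It remains to show that $\rho_u(1-\lambda_u)\le y_{lu}$. This is clear if $\rho_u=0$ or $h_u=0$. Otherwise $u$ has at most $d-1$ light pairs, so $\lambda_u\le(d-1)\theta\le1-1/\beta$. Then

$$(1-\beta h_u)(1-\lambda_u)\le1-\lambda_u-h_u=y_{lu}.\qquad∎$$

**Theorem 3.** *Let $L\ge L^*-1$. If $dq<1$, Algorithm 1 runs in polynomial time and has ratio $1/(1-dq)$. In particular, it has ratio 1 for $L\ge L^*$. If $dq=1$, a polynomial-time variant has a finite ratio.*

*Proof.* By the integrality of flows, step 4 serves at least as much demand as the fractional routing. Lemmas 3 and 4 give the first assertion.

Now let $dq=1$, so that $\theta=1/d$ and $\beta\ge d$, and suppose that $\mathrm{OPT}=0$. We avoid ties at the threshold, as is done for promise satisfiability in [10]. The polytope $P$ of fractional solutions with zero cloud load contains an integral point, so no coordinate $x_{ns}$ equals $1/d$ throughout $P$.

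While the current point has some $x_{ns}=1/d$, use linear programming to find a point of $P$ where this coordinate differs, and move toward it. Each coordinate that is not currently $1/d$ rules out at most one step length. One of the lengths $j/(NS+1)$, $1\le j\le NS+1$, therefore creates no new tie. After at most $NS$ moves, no ties remain.

Every user sends a share of at least $1/d$ to some BS, and that pair is now heavy. Hence $\lambda_u\le(d-1)/d$, $h_u\ge1/d$ and $\rho_u=0$. By (5), the cloud load is zero. If the search for such a point fails, then $\mathrm{OPT}\ge1$ and any solution has ratio at most $U$. ∎

## V. Extension and Practical Cases

### A. Identical base stations

The hub gadgets combine BSs of very different load capacities. We now show that this is essential. When capacities are equal, the load moved by each placement decision can be made small, and the rounding errors can be balanced against one another. Write $C_{\max}=\max_nC_n$, which we may assume is positive.

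**Theorem 4.** *For every integer $\kappa\ge d$, one can compute in polynomial time a solution with cloud load at most OPT in which each BS $n$ stores at most $d(R-1)+\kappa$ services and serves at most $\lceil C_n+2C_{\max}/\kappa\rceil$ requests. In particular, for identical BSs, ratio 1 is achievable with*

$$L=\max\{dR,\ d(R-1)+\lceil2/\varepsilon\rceil\}.$$

*Proof.* Put $Y_{ns}=\sum_{u:s_u=s}y_{nu}$. Solve the linear relaxation with the additional constraints $Y_{ns}\le C_nx_{ns}$, which every integral solution satisfies. Let $\Delta=C_{\max}/\kappa$ and

$$z^0_{ns}=\min\big\{1,\ \max\{d\,x_{ns},\ Y_{ns}/\Delta\}\big\}.$$

Since $Y_{ns}/C_{\max}\le x_{ns}$, we have $z^0_{ns}\le d\,x_{ns}+(\kappa-d)Y_{ns}/C_{\max}$. Hence $\sum_sz^0_{ns}\le dR+\kappa-d$.

*A family of routings.* Store the pairs with $z^0_{ns}=1$, discard those with $z^0_{ns}=0$, and call the others *undecided*. Each undecided pair has $y_{nu}<1/d$. Any values $z_{ns}\in[0,1]$ on the undecided pairs define a fractional routing:

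- An undecided pair $(n,s_u)$ takes the share $z_{ns_u}y_{nu}/z^0_{ns_u}\le1/d$ of user $u$. Let $\Lambda_u(z)\le1$ be the sum of these shares.
- Every other destination $n$ of $u$, including the cloud, takes the share $y_{nu}(1-\Lambda_u(z))/(1-\Lambda_u(z^0))$. The denominator is positive.

The shares sum to 1 and are affine in $z$. At $z=z^0$ they equal $y$. Raising $z_{ns}$ from 0 to 1 adds $Y_{ns}/z^0_{ns}\le\Delta$ to the load of $n$, and removes at most $\Delta$ in total from other BSs.

*Rounding.* Initially every BS is *active*. Minimize the cloud load over $z$, subject to two kinds of constraints. Each BS uses at most $dR+\kappa-d$ slots, counting both stored services and the values $z_{ns}$. Each active BS $n$ has load at most $C_n$. The point $z^0$ is feasible.

Compute an optimal vertex, and permanently fix its integral coordinates. Let $J$ be the set of fractional coordinates, and suppose that $J\neq\emptyset$. At least $|J|$ tight storage or load constraints involve $J$. A tight storage constraint that involves $J$ contains at least two of its variables, since its bound is an integer. Storage constraints have disjoint supports, so at least $|J|/2$ BSs are active.

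Let $E_n$ be the largest increase in the load of $n$ that can result from resetting the variables in $J$ within $[0,1]$. A variable of value $z$ contributes at most $\Delta(1-z)+\Delta z=\Delta$ to $\sum_nE_n$. Some active BS therefore has $E_n\le2\Delta$. Deactivate it and repeat.

The objective never increases, and $J$ is empty after at most $N$ deactivations. Store the pairs with $z_{ns}=1$. The resulting fractional routing uses only stored services and has loads at most $C_n+2\Delta$. An integral maximum flow completes the solution. For identical BSs, take $\kappa=\max\{d,\lceil2/\varepsilon\rceil\}$. ∎

For identical BSs and $\varepsilon\ge2/d$, the picture is thus complete. With $dR$ slots, the optimum can be matched. With $dR-1$ slots, every constant ratio is NP-hard under the UGC. With $dR-2$ slots, every finite ratio is NP-hard.

### B. Multidimensional service requirements

In the full model of [1], service $s$ occupies storage $r_s$, and BS $n$ has storage capacity $R_n$. Index computation, uplink and downlink by $j=1,2,3$, with per-request requirements $c^j_s$ and positive capacities $C^j_n$. The subscript "max" denotes a maximum over services or BSs.

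**Theorem 5.** *Suppose that each user is covered by at most $d$ BSs. For every integer $\kappa\ge1$, one can compute in polynomial time a solution with cloud load at most OPT in which BS $n$ uses at most*

$$dR_n+(3\kappa+4)\,r_{\max}\ \text{ of storage}\qquad\text{and}\qquad C^j_n+\frac{4C^j_{\max}}{\kappa}+3c^j_{\max}\ \text{ of resource } j.$$

*Proof.* Solve the linear relaxation of the full model, and use the routings of Theorem 4 with

$$z^0_{ns}=\min\Big\{1,\ d\,x_{ns}+\kappa\sum_j c^j_sY_{ns}/C^j_{\max}\Big\}.$$

The fractional storage is at most $dR_n+3\kappa r_{\max}$. An undecided variable moves at most $C^j_{\max}/\kappa$ of resource $j$. Measure storage in units of $r_{\max}$, and resource $j$ in units of $C^j_{\max}/\kappa$.

Round as before, but allow each of the four constraints of a BS to be deactivated separately. At a vertex, at least $|J|$ constraints are active, and their largest possible increases sum to at most $4|J|$. We can thus always deactivate a constraint that will be exceeded by at most 4 units. This gives the placement, together with a fractional routing whose loads are at most $C^j_n+4C^j_{\max}/\kappa$.

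To round the routing, reactivate all BSs with these load bounds, and minimize the cloud load over fractional routings for this placement. At an optimal vertex, fix the integral variables. Suppose that a nonempty set $J$ of fractional variables remains, belonging to $U'$ users, and that $N'$ BSs are active. Then $2U'\le|J|\le U'+3N'$, so

$$0<\sum_{(n,u)\in J}(1-y_{nu})=|J|-U'\le3N'.$$

Some active BS contributes at most 3 to this sum. Deactivate it and repeat. Its load in resource $j$ can grow by at most $3c^j_{\max}$ afterwards, and the objective never increases. ∎

Unless P = NP, the factor $d$ cannot be replaced by a smaller constant, whatever constant multiplies $r_{\max}$. This follows from Theorem 1 with $R$ large.

## VI. Numerical Results

Table II evaluates the bounds for $d=4$ and $R=8$. Eight is roughly the number of average-sized services that fit in a BS in the evaluation of [1]. The entries are worst-case guarantees, not simulation results.

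**Table II. Slot requirements for $d=4$ and $R=8$.**

| Load factor $\beta$ | $L^*$ (arbitrary capacities) | Best ratio with $L^*-1$ slots (UGC) | Slots sufficient for identical BSs |
|---|---|---|---|
| 4 | 32 | not constant | 32 |
| 2 | 48 | 3 | 32 |
| 1.5 | 72 | 9/5 | 32 |
| 1.25 | 120 | 15/11 | 36 |
| 1.1 | 264 | 33/29 | 48 |

With 10% extra load capacity, 48 slots match the optimum on identical BSs. With unequal load capacities, even 262 slots permit no finite ratio unless P = NP.

## VII. Conclusion

For unit-sized requirements and arbitrary load capacities, we determined how the approximability of the cloud load depends on the available storage. It passes from optimal to inapproximable within two slots, and only the lower bound for the middle value relies on the UGC. For identical BSs, tighter load limits cost an additive number of slots, independent of $R$.

Two questions remain open. For identical BSs and $\varepsilon<2/d$, we do not know whether an additive term of order $1/\varepsilon$ is necessary. Also, our lower bounds use arbitrary coverage sets, and we make no claim that they hold for disk-shaped cells.
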